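\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\QED}{\hfill\IEEEQEDopen}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Minimax Regret of Setpoint Tracking\\ with Unmetered Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of setpoint tracking with $N$ flexible loads whose responses vary arbitrarily over time. The aggregator measures the total response, $m$ of the loads have no individual meter, and all responses are revealed with probability $p$ in each round. Our upper and lower bounds match up to one logarithmic factor for every $N$, $m$, $p$ and horizon $T$, and the upper bounds are attained in polynomial time. For $m\ge2$ and long horizons, the rate in per-unit terms is $N+\min\{m^2\sqrt T/N,\,m/p\}$. With aggregate feedback alone it is $N\sqrt T$, as for linear bandits, whereas earlier results give $N^{3/2}\sqrt T$.
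\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} aggregator that provides demand response (DR) must steer the total consumption of many loads toward a setpoint~\cite{callaway}. It does not know how each load will respond to an instruction. The total response is easy to measure, but individual measurements require meters, bandwidth and the consent of the customer. The aggregator would therefore like to know how much tracking performance each kind of measurement buys.

Lesage-Landry and Taylor~\cite{source} cast this problem as online convex optimization (OCO). They considered full feedback, bandit feedback (only the total is measured), partial bandit feedback (some loads are also metered), and Bernoulli feedback (full feedback arrives in random rounds). They gave regret bounds of order $T^{1/2}$ or $T^{3/4}$. Their bandit and partial bandit bounds have the same order, and their $T^{1/2}$ Bernoulli bound requires full feedback in all but a vanishing fraction of the rounds. These bounds leave the value of a measurement undetermined.

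In this work, we find the best achievable regret in a model that contains all four types of feedback. The result, Theorem~\ref{thm:main}, is tight in all parameters simultaneously, up to one logarithmic factor.

Our main algorithm rests on two ideas. The first is to send, in a few rounds, a test signal \emph{in place of} the dispatch signal. The aggregate measurement then reveals the curvature of the loss with an error proportional to the curvature itself. The second is to randomize only over the unmetered loads, and to let the metered loads compensate for each random choice.

\subsection{Related work}
OCO was applied to pricing for DR in~\cite{kim}. Both~\cite{kim} and~\cite{source} handle bandit feedback with the gradient estimator of~\cite{flaxman}. Reference~\cite{li} obtains logarithmic regret for target tracking when the responses are stochastic and each dispatched user is observed.

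With full feedback, setpoint tracking is online least squares, for which $O(N\log T)$ regret is classical~\cite{vovk,hak}. When only the loss value is observed, the regret for linear losses is of order $N\sqrt T$ up to logarithms~\cite{dani,bck}, and $\Omega(N\sqrt T)$ also holds for noisy quadratic losses~\cite{shamir}. For adversarial convex quadratic losses, \cite{suggala21} gives $\tilde O(N^{16}\sqrt T)$. Reference~\cite{suggala24} gives $\tilde O(N^{5/2}\sqrt T)$ when infeasible decisions are allowed, and treats regression with hidden features as an application. Exponential weights on a grid give $\tilde O(N^{3/2}\sqrt T)$~\cite[Sec.~7.6]{lattimore}. The same rate was recently obtained in polynomial time for all bounded convex losses~\cite{bakhtiari}. To our knowledge, it is the best earlier bound for bandit setpoint tracking at long horizons. No result for general convex losses can reach $N\sqrt T$, because of the $\Omega(N^{4/3}\sqrt T)$ lower bound of~\cite{rajaraman}. We go below this level by using the square loss and the feedback of~\cite{source}, in which the setpoint and the signed aggregate response are both observed.

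Bernoulli feedback is related to label-efficient prediction~\cite{label}. Regression with limited attributes~\cite{koren} differs from partial bandit feedback in that the learner chooses the attributes it sees and has no aggregate measurement.

We borrow several techniques. Newton steps and the log-determinant argument come from~\cite{hak}. Hessian estimates whose sum concentrates around the true sum appear in~\cite{suggala21,suggala24}. Exponential weights with log-concave sampling were used for linear bandits in~\cite{karnin,ito}. Correcting a prediction by importance weighting is the doubly robust method~\cite{dudik}. Our lower bound uses the integration by parts behind the van Trees inequality~\cite{gill}.

\subsection{Contributions}
The closest works are~\cite{source} for the model and~\cite{suggala24,bakhtiari} for the rates. We make the following contributions:
\begin{itemize}
\item We characterize the minimax regret for all $N$, $m$, $p$ and $T$ (Section~\ref{sec:model});
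\item We give a polynomial-time algorithm with regret $\tilde O(N+m^2\sqrt T/N)$ under bandit and partial bandit feedback (Section~\ref{sec:pew}), and a simpler one for short horizons (Section~\ref{sec:pgd});
\item We give an algorithm with regret $\tilde O(N+m/p)$ under Bernoulli feedback (Section~\ref{sec:ins});
\item We prove a matching lower bound in every regime, using nonnegative load responses (Section~\ref{sec:lower});
\item We derive how much metering is needed to attain the full information rate (Section~\ref{sec:metering}).
\end{itemize}

\section{Background}
This section collects the tools that we use. We write $\norm{x}_A^2=x\Tr Ax$. An unmarked norm is the Euclidean or spectral norm. The letter $C$ denotes a positive universal constant whose value may change from line to line.

\subsection{Regularized leaders}
Our algorithms minimize, fully or partly, a regularized sum of estimated losses. The following standard lemma controls the effect of adding one more loss.

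\begin{lemma}[Stability]\label{lem:stab}
Let $x_0$ minimize $\Psi$ over a compact convex set, and suppose that $\Psi(x)-x\Tr Ax$ is convex, where $A\succ0$. If $f$ is convex and differentiable, then
\[
\min(\Psi+f)\ge\Psi(x_0)+f(x_0)-\tfrac14\norm{\nabla f(x_0)}^2_{A^{-1}}.
\]
\end{lemma}
Indeed, $\Psi(x)\ge\Psi(x_0)+\norm{x-x_0}_A^2$ and $f(x)\ge f(x_0)+\nabla f(x_0)\Tr(x-x_0)$. Add these bounds and minimize over $x$.

\subsection{Concentration inequalities}
We use four published results.
\begin{itemize}
\item[(P1)] A real random variable $X$ with a log-concave law satisfies $(\E|X|^j)^{1/j}\le Cj(\E X^2)^{1/2}$ for all $j\ge1$~\cite{borell}. This applies to every affine function of a log-concave vector.
\item[(P2)] Let $v$ have density proportional to $\ee^{-\psi}$ on a convex body, where $\psi(v)-\frac12v\Tr Mv$ is convex and $M\succ0$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}, $\ln\E\ee^{\theta\Tr v}-\frac12\norm{\theta}^2_{M^{-1}}$ is concave in $\theta$. Hence $X=M^{1/2}(v-\E v)$ is \emph{subgaussian}: $\E\ee^{\theta\Tr X}\le\ee^{\norm{\theta}^2/2}$ for all $\theta$. Averaging over $\theta\sim\mathrm N(0,I/2)$ shows that every subgaussian $X\in\Re^j$ satisfies $\E\ee^{\norm{X}^2/4}\le2^{j/2}$.
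\item[(P3)] Let $X_1,\dots,X_K$ be independent copies of $X\in\Re^j$, where $(\E(\theta\Tr X)^4)^{1/2}\le h\,\E(\theta\Tr X)^2$ for all $\theta$ and some $h>1$. With probability at least $1-\delta$~\cite[Thm.~3.1]{oliveira},
\[
\frac1K\sum_kX_kX_k\Tr\succeq\Big(1-7h\sqrt{(j+2\ln(2/\delta))/K}\Big)\E XX\Tr.
\]
\item[(P4)] Let $X_k$ be symmetric $N\times N$ martingale differences with $\norm{X_k}\le R$ and $\sum_k\norm{\E[X_k^2\mid\text{past}]}\le V$ almost surely. Then $\norm{\sum_kX_k}\ge y$ with probability at most $2N\exp\big(-\frac{y^2/2}{V+Ry/3}\big)$~\cite{tropp}.
\end{itemize}

\section{Setpoint tracking with unmetered loads}\label{sec:model}
In round $t=1,\dots,T$, the aggregator sends an adjustment signal $\mu_t\in\KK=[-1,1]^N$ to $N\ge2$ loads. Its loss is $\ell_t(\mu_t)$, where
\[
\ell_t(x)=(s_t-c_t\Tr x)^2,
\]
$s_t$ is the setpoint and $c_t$ is the vector of load responses. We measure power as a fraction of the total rating of the loads, and assume
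\begin{equation}\label{eq:norm}
|s_t|\le1,\qquad\norm{c_t}_\infty\le1/N.
\end{equation}
The sequence $(s_t,c_t)$ is fixed before the first round, is unknown to the aggregator, and is otherwise arbitrary.

The first $n$ loads are metered, and the other $m=N-n$ are not. We split $x=(u,v)$, $\mu_t=(u_t,v_t)$ and $c_t=(a_t,b_t)$ accordingly. After each round, the aggregator observes $s_t$, $a_t$ and $c_t\Tr\mu_t$, and hence $b_t\Tr v_t$. It also observes $b_t$ if $I_t=1$, where the $I_t$ are independent Bernoulli variables with mean $p$. Full feedback is the case $p=1$, bandit feedback is $n=p=0$, partial bandit feedback is $p=0$, and the Bernoulli feedback of~\cite{source} is $n=0$. Our $p$ is called $1-p$ in~\cite{source}. The values of $p$ and $T$ are known. We set
\[
\sigma=m/N,\qquad L=\ln(4NT).
\]

The upper bounds also allow a convex regularizer $r_t$, which may depend on past decisions and is known at the start of round $t$. We assume that $r_t$ is $1/N$-Lipschitz in the $\ell_1$-norm, and we shift it so that $r_t(0)=0$. This covers the sparsity and mean regularizers of~\cite{source} with weights up to $1/(3N)$. With $F_t=\ell_t+r_t$, the regret is
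\[
R_T=\max_{x\in\KK}\E\sum_{t=1}^T\big(F_t(\mu_t)-F_t(x)\big).
\]
By~\eqref{eq:norm}, $F_t$ is $5/N$-Lipschitz in the $\ell_1$-norm. It therefore varies by at most $10$ over $\KK$, and by at most $10\sigma$ when only $v$ changes.

The minimax regret $R_T^\ast$ is the infimum over randomized algorithms of the supremum of $R_T$ over sequences satisfying~\eqref{eq:norm}, with $r_t=0$. Define $\Upsilon_0=\min\{\sqrt T,N\}$ and
\begin{equation}\label{eq:rate}
\Upsilon_1=\min\Big\{\sigma T,\ \ \sigma m^{1/3}T^{2/3},\ \ \sigma m\sqrt T,\ \ \sigma\sqrt{T/p},\ \ m/p\Big\},
\end{equation}
where the last two terms are infinite if $p=0$.

\begin{theorem}[Minimax regret]\label{thm:main}
For all $2\le m\le N$, $p\in[0,1]$ and $T\ge1$,
\[
\frac1C(\Upsilon_0+\Upsilon_1)\le R_T^\ast\le CL(\Upsilon_0+\Upsilon_1).
\]
For $m\le1$, the same bounds hold with $\Upsilon_1$ replaced by $0$. The upper bounds remain valid with the regularizers $r_t$.
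\end{theorem}
Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} from the results of Section~\ref{sec:lim}. The term $\Upsilon_0$ is the full information rate, and $\Upsilon_1$ is the price of the missing measurements.

Our algorithms share the following structure. In round $t$, they select a reference point $\bar x_t=(\bar u_t,\bar v_t)\in\KK$. From the feedback they build a vector $g_t$, a symmetric matrix $H_t$ and the estimated loss
\[
\hat\ell_t(x)=g_t\Tr(x-\bar x_t)+(x-\bar x_t)\Tr H_t(x-\bar x_t).
\]
Let $D$ be the diagonal matrix with entries $1/N$ for metered loads and $1/m$ for unmetered loads. Then $\norm{x}_D^2\le2$ on $\KK$. If $\norm{c}_\infty\le1/N$, then $\norm{c}^2_{D^{-1}}\le1-\sigma+\sigma^2\le1$, and so $cc\Tr\preceq D$. For a parameter $\lambda>0$, define
\[
\Phi_0=\lambda\norm{\cdot}_D^2,\qquad\Psi_t=\Phi_{t-1}+r_t,\qquad\Phi_t=\Psi_t+\hat\ell_t,\qquad A_t=\lambda D+\sum_{k<t}H_k.
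\]
The function $\Psi_t(x)-x\Tr A_tx$ is convex. We write $\bar s_t=s_t-a_t\Tr\bar u_t$, and we let $\E_t$ denote expectation given everything up to and including the selection of $\bar x_t$.

We use the metered responses to impute the unmetered ones. Suppose that $A_t\succ0$ has blocks $A_{uu},A_{uv},A_{vu},A_{vv}$, and let $S_t=A_{vv}-A_{vu}A_{uu}^{-1}A_{uv}$. Let $\tilde b_t$ be the projection of $A_{vu}A_{uu}^{-1}a_t$ onto $[-1/N,1/N]^m$ in the norm $\norm{\cdot}_{S_t^{-1}}$. Define
\[
\tilde c_t=(a_t,\tilde b_t),\qquad w_t=\norm{b_t-\tilde b_t}^2_{S_t^{-1}}=\norm{c_t-\tilde c_t}^2_{A_t^{-1}}.
\]
The aggregator can compute $\tilde c_t$ after every round. If $n=0$, then $S_t=A_t$ and $\tilde c_t=0$.

\begin{lemma}[Imputation error]\label{lem:impute}
If $A_t\succeq\lambda D/2$, then $w_t\le8\sigma^2/\lambda$ and $w_t\le\norm{c_t}^2_{A_t^{-1}}-\norm{a_t}^2_{A_{uu}^{-1}}$.
\end{lemma}
The first bound holds because $S_t\succeq\lambda I/(2m)$ and $\norm{b_t-\tilde b_t}_\infty\le2/N$. By block inversion, the right side of the second equals $\norm{b_t-A_{vu}A_{uu}^{-1}a_t}^2_{S_t^{-1}}$, and the projection does not increase the distance to $b_t$.

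\section{Limited feedback}\label{sec:lim}
We now give three algorithms and one lower bound. Throughout this section, $m\ge2$.

\subsection{Bandit and partial bandit feedback}\label{sec:pew}
Figure~\ref{alg:pew} shows the Probing Exponential Weights (\texttt{PEW}) algorithm. It does not use the full feedback rounds.

A quadratic in $m$ variables has order $m^2$ coefficients. Estimating all of them from loss values is what produces the exponent $3/2$ in~\cite[Sec.~7.6]{lattimore}. \texttt{PEW} instead estimates the curvature in separate \emph{probe rounds}, in which the unmetered loads receive only a test direction. The measurement then contains no contribution from the operating point $\bar v_t$, and about $mL\sqrt T$ probes suffice. The remaining \emph{tracking rounds} estimate only a gradient. They use two step lengths, with weights that cancel the quadratic part of the loss.

Exponential weights over all $N$ coordinates would impose the small learning rate $\eta$ on the metered loads as well. \texttt{PEW} avoids this by minimizing over $u$ first. For $v\in[-1,1]^m$, let
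\[
x_t(v)=\Big(\argmin_{u\in[-1,1]^n}\Psi_t(u,v),\,v\Big),\qquad\psi_t(v)=\Psi_t(x_t(v)),
\]
and let $P_t$ be the distribution on $[-1,1]^m$ with density proportional to $\ee^{-\eta\psi_t}$. The parameters are
\begin{equation}\label{eq:params}
q=\frac{mL}{\sqrt T},\quad\lambda=C_0(1+\sigma mL\sqrt T),\quad\eta=\frac1{C_0(1+\sigma\sqrt T)},\quad K=\lceil C_0mL\rceil,
\end{equation}
where $C_0$ is a sufficiently large universal constant.

\begin{figure}[!t]
\fbox{
\begin{minipage}[b]{0.94\columnwidth}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $q$, $\lambda$, $\eta$ and $K$ as in~\eqref{eq:params}.
\FOR{$t=1,2,\ldots,T$}
\STATE If $A_t\succeq\lambda D/2$ fails, dispatch $0$ in all remaining rounds.
\STATE Draw $v^1,\dots,v^K$ independently from $P_t$. Set
\[
\bar x_t=\frac1K\sum_jx_t(v^j),\qquad\Sigma_t=\frac1K\sum_j(v^j-\bar v_t)(v^j-\bar v_t)\Tr.
\]
\STATE Draw $J_t\sim\mathrm{Bernoulli}(q)$.
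\IF{$J_t=0$ (tracking round)}
\STATE Draw $j\in\{1,\dots,K\}$ and $(\rho,\omega)\in\{(1,-2),(\frac12,8)\}$ uniformly and independently.
\STATE Dispatch $\mu_t=\bar x_t+\rho(x_t(v^j)-\bar x_t)$ and obtain $y=b_t\Tr v_t$.
\STATE Set $H_t=\tilde c_t\tilde c_t\Tr$ and
\[
g_t=\frac1{1-q}\Big(-2(\bar s_t-y)a_t,\ \ \omega(y^2-2\bar s_ty)\Sigma_t^{-1}(v^j-\bar v_t)\Big).
\]
\ELSIF{$J_t=1$ (probe round)}
\STATE Draw $z$ uniformly from the sphere of radius $\sqrt m$ in $\Re^m$. Set $h=S_t^{-1/2}z$.
\STATE Dispatch $\mu_t=(\bar u_t,h/\norm{h}_\infty)$ and obtain $\zeta=(b_t-\tilde b_t)\Tr h$.
\STATE Set $g_t=0$ and $H_t=\tilde c_t\tilde c_t\Tr+\Xi_t/q$, where
\begin{gather*}
\Xi_t=\zeta\big(\tilde c_t(B_tz)\Tr+B_tz\tilde c_t\Tr\big)+\zeta^2B_tZB_t\Tr,\\
B_t=\begin{pmatrix}0\\S_t^{1/2}\end{pmatrix}\in\Re^{N\times m},\qquad Z=\frac{m+2}{2m}zz\Tr-\frac12I.
\end{gather*}
\ENDIF
\ENDFOR
\end{algorithmic}
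\end{minipage}
}
\caption{The \texttt{PEW} algorithm for bandit and partial bandit feedback}
\label{alg:pew}
\end{figure}

\begin{theorem}[Regret bound for \texttt{PEW}]\label{thm:pew}
If $q\le1/2$, then \texttt{PEW} satisfies
\[
R_T\le CL\big(N+\sigma m\sqrt T\big).
\]
\end{theorem}
We prove Theorem~\ref{thm:pew} in Appendix~\ref{app:pew}. Every signal sent by \texttt{PEW} is feasible. The distribution $P_t$ is log-concave, and evaluating $\psi_t$ takes one convex program. As explained at the end of that appendix, a number of convex programs and arithmetic operations that is polynomial in $N$ and $T$ suffices. The next two algorithms solve just one or two convex programs per round.

\subsection{Short horizons}\label{sec:pgd}
For $T\le m^4$, the curvature is not worth estimating. Probing Gradient Descent (\texttt{PGD}) takes $\bar x_t=\argmin_\KK\Psi_t$ and $H_t=0$. With probability $1-q$, it dispatches $\bar x_t$ and sets
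\[
g_t=\frac1{1-q}\big(-2(s_t-c_t\Tr\bar x_t)a_t,\ 0\big).
\]
Otherwise, it draws $z$ uniformly from $\{-1,1\}^m$ and dispatches $\big(\bar u_t,\frac12(z+\bar v_t/\sqrt m)\big)$. It obtains $y=b_t\Tr(z+\bar v_t/\sqrt m)$ and sets
\[
g_t=\frac1q\big(0,\ (\sqrt m\,y^2-2\bar s_ty)z\big).
\]

\begin{theorem}[Regret bound for \texttt{PGD}]\label{thm:pgd}
Let $T\ge m$, $q=\frac12(m/T)^{1/3}$ and $\lambda=\sqrt T+\sigma m^{1/3}T^{2/3}$. Then \texttt{PGD} satisfies $R_T\le C\lambda$.
\end{theorem}
The proof is in Appendix~\ref{app:ftrl}.

\subsection{Bernoulli feedback}\label{sec:ins}
Let $p>0$. Updating only in the full feedback rounds gives regret of order $NL/p$. Imputation restricts the factor $1/p$ to the unmetered loads. The Imputed Newton Step (\texttt{INS}) dispatches $\mu_t=\bar x_t=\argmin_\KK\Psi_t$ in every round, and sets
\[
g_t=-2(s_t-c_t\Tr\mu_t)\Big(\tilde c_t+\frac{I_t}p(c_t-\tilde c_t)\Big),\qquad H_t=\frac{I_t}pc_tc_t\Tr.
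\]
It does not need to know $I_t$ before dispatching.

\begin{theorem}[Regret bound for \texttt{INS}]\label{thm:ins}
\texttt{INS} satisfies
\begin{align}
R_T&\le C\Big(\lambda+\frac T\lambda+\frac{\sigma^2T}{p\lambda}\Big)&&\text{for all }\lambda>0,\label{eq:ins1}\\
R_T&\le C\Big(\lambda+NL+\min\Big\{\frac{\sigma^2T}{p\lambda},\frac{mL}p\Big\}\Big)&&\text{for all }\lambda\ge1/p.\label{eq:ins2}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:ftrl}.

\subsection{Lower bound}\label{sec:lower}
Lower bounds that add noise to the loss value do not apply to our model. The measurements are exact, and the aggregator can silence any load by sending it a zero signal. In our construction, half of the unmetered loads fluctuate together and mask the other half. The masking loads also help to follow the setpoint, so silencing them has a cost.

\begin{theorem}[Lower bound]\label{thm:lower}
For every algorithm, there is a sequence satisfying~\eqref{eq:norm}, with nonnegative responses and $r_t=0$, on which $R_T\ge\Upsilon_1/C$. This holds even if $I_1,\dots,I_T$ are announced in advance. If responses of both signs are allowed, the sequence can instead be chosen with $s_t=1/2$ for all $t$.
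\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\section{Implications for metering}\label{sec:metering}
For $T\ge N^4$ and $m\ge2$, the rate in Theorem~\ref{thm:main} simplifies to
\[
\Upsilon_0+\Upsilon_1=N+\min\Big\{\frac{m^2}N\sqrt T,\ \frac mp\Big\}.
\]
Table~\ref{tab:rates} lists the four special cases considered in~\cite{source}.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Minimax regret for $T\ge N^4$, up to a factor $O(L)$}
\label{tab:rates}
\centering
\begin{tabular}{l l l}
\hline
Feedback type & Dependence on $T$ in~\cite{source} & Minimax rate\\
\hline
Full information & $T^{1/2}$ & $N$ (classical)\\
Bandit & $T^{3/4}$ & $N\sqrt T$\\
Partial bandit, $m\ge2$ & $T^{3/4}$ & $\sigma^2N\sqrt T$\\
Bernoulli, $n=0$ & $T^{1/2}$ if $p\ge1-O(T^{-1/3})$ & $N\min\{\sqrt T,1/p\}$\\
\hline
\end{tabular}
\end{table}

Without full feedback rounds, the rate at long horizons is quadratic in the unmetered fraction $\sigma$. One unmetered load costs nothing, but two already force regret of order $\sqrt T$. For $p=0$, $m\ge2$ and $T\ge N^2$, we have $\Upsilon_1\le\Upsilon_0$ exactly when $\sigma\le T^{-1/4}$. This is the fraction of loads that can be left unmetered at the full information rate.

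Occasional full feedback can replace permanent meters. Any fixed $p>0$ gives logarithmic regret, and $p\ge\sigma$ gives the full information rate at every horizon. The first three terms of~\eqref{eq:rate} are attained without using full feedback, and the last two without probing. Combining the two sources of information therefore gains at most a logarithmic factor over the better one.

When the setpoint is announced before dispatch, a more natural benchmark than a fixed signal is the best vector of participation factors $x$, which dispatches $s_tx$. Its loss is $(s_t-(s_tc_t)\Tr x)^2$, and $s_tc_t$ satisfies~\eqref{eq:norm}. Running our algorithms on the responses $s_tc_t$, with $r_t=0$, gives the upper bound of Theorem~\ref{thm:main} against this benchmark as well.

\section{Conclusion}
We have determined the minimax regret of setpoint tracking under any combination of aggregate measurements, a fixed set of meters and random full feedback, up to one logarithmic factor. At long horizons, tracking with aggregate feedback is no harder than a linear bandit problem, and the rate falls quadratically with the number of unmetered loads. The results concern expected regret on sequences that do not react to the aggregator. We have not optimized the constants or tested the algorithms numerically. The remaining logarithmic factor and the case of reactive loads are open.

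\appendix

\subsection{Proof of Theorem~\ref{thm:pew}}\label{app:pew}
Until the final bound in Step 5, the constants $C$ do not depend on $C_0$. Define
\[
\vartheta=\frac{8m^2\sigma}{q\lambda}\le\frac8{C_0L^2},\qquad\bar A_t=\lambda D+\sum_{k<t}c_kc_k\Tr,\qquad o_t=\norm{c_t}^2_{\bar A_t^{-1}}\le\frac1\lambda\le1.
\]
These quantities are deterministic. Since $o_t\le2\ln(1+o_t)=2\ln(\det\bar A_{t+1}/\det\bar A_t)$ and $\bar A_{T+1}\preceq(1+T)\lambda D$,
\begin{equation}\label{eq:logdet}
\sum_to_t\le2NL,\qquad\sigma\sum_to_t\le2mL.
\end{equation}
Within round $t$, let $\E_P$ denote expectation over $v\sim P_t$, and let $\E_Q$ denote the average over $v^1,\dots,v^K$. Under both, functions on $\KK$ are evaluated at $x_t(v)$.

\emph{Step 1: The estimates are unbiased.}
In a tracking round, $y$ has mean $b_t\Tr\bar v_t$. Moreover, with $d^j=v^j-\bar v_t$,
\[
y^2-2\bar s_ty=\text{const}+\rho\,\nabla_v\ell_t(\bar x_t)\Tr d^j+\rho^2(b_t\Tr d^j)^2,
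\]
where the constant depends on neither $j$ nor $\rho$. We have $\E d^j=0$, $\E[d^j(d^j)\Tr]=\Sigma_t$, $\E[\omega\rho]=1$ and $\E[\omega\rho^2]=0$. The matrix $\Sigma_t$ is almost surely invertible because $K>m$. Hence $\E_tg_t=\nabla\ell_t(\bar x_t)$.

In a probe round, $\zeta=\beta\Tr z$ with $\beta=S_t^{-1/2}(b_t-\tilde b_t)$, so that $\norm{\beta}^2=w_t$ and $B_t\beta=c_t-\tilde c_t$. The moments of the uniform distribution on the sphere give
\[
\E[\zeta z]=\beta,\qquad\E[\zeta^2zz\Tr]=\frac m{m+2}(w_tI+2\beta\beta\Tr),\qquad\E[\zeta^2Z]=\beta\beta\Tr.
\]
Thus $\E_tH_t=c_tc_t\Tr$, and for every $x$,
\begin{equation}\label{eq:unbiased}
\E_t\hat\ell_t(x)=\ell_t(x)-\ell_t(\bar x_t).
\end{equation}
We also record that
\begin{equation}\label{eq:sphere}
\zeta^2\le mw_t,\quad\E\zeta^2=w_t,\quad\E\zeta^4\le3w_t^2,\quad\norm{Z}\le m,\quad\E[\zeta^4Z^2]\preceq Cmw_t^2I.
\end{equation}
For the last bound, note that $Z^2=\frac14I+\frac{m+2}4zz\Tr$, and that H\"older's inequality gives $\E[\zeta^4(e\Tr z)^2]\le15w_t^2$ for every unit vector $e$.

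Finally, the $uu$ block of $H_t$ is always $a_ta_t\Tr$. Hence $\hat\ell_t$ is convex in $u$, the matrices $A_t$ and $\bar A_t$ have the same block $A_{uu}$, and $\norm{a_t}^2_{A_{uu}^{-1}}\le o_t$.

\emph{Step 2: Regular rounds.}
Call round $t$ \emph{regular} if all earlier rounds are regular and
\begin{itemize}
\item[(a)] $\frac12\bar A_t\preceq A_t\preceq\frac32\bar A_t$;
\item[(b)] $\E_P\varphi^2\le2\E_Q\varphi^2$ for every affine function $\varphi$ of $v$;
\item[(c)] $\eta\norm{\bar v_t-\E_Pv}^2_{S_t}\le1$.
\end{itemize}
Let $\one_t$ be the indicator of this event. It is determined before $J_t$ is drawn. Under (a), the test on line 3 is passed, and Lemma~\ref{lem:impute} gives
\begin{equation}\label{eq:w}
w_t\le2o_t,\qquad w_t\le8\sigma^2/\lambda,\qquad m^2w_t/q\le\sigma\vartheta.
\end{equation}

We first bound the probability that (a) fails. Fix $t$. For $k<t$, the matrices
\[
X_k=\one_k\bar A_t^{-1/2}(H_k-c_kc_k\Tr)\bar A_t^{-1/2}
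\]
are martingale differences. If round $k$ is regular, $X_k$ equals $J_k\Xi'/q$ minus its conditional mean, where
\[
\Xi'=\zeta\big(f(Uz)\Tr+Uzf\Tr\big)+\zeta^2UZU\Tr,\qquad f=\bar A_t^{-1/2}\tilde c_k,\qquad U=\bar A_t^{-1/2}B_k.
\]
We have $\bar A_t^{-1}\preceq\bar A_k^{-1}\preceq\frac32A_k^{-1}$ and $B_k\Tr A_k^{-1}B_k=I$. Therefore $\norm{U}^2\le3/2$ and $\norm{f}^2\le2o_k+3w_k\le8o_k$. Also, $\norm{f}^2\le1/\lambda$. By~\eqref{eq:sphere} and~\eqref{eq:w},
\[
\norm{X_k}\le\frac Cq\big(m\sqrt{w_k/\lambda}+m^2w_k\big)\le C\vartheta.
\]
For symmetric matrices, $(M+M')^2\preceq2M^2+2M'^2$. In addition, $(UZU\Tr)^2\preceq\frac32UZ^2U\Tr$. It follows that
\[
\norm{\E_kX_k^2}\le\frac Cq\big(mw_ko_k+mw_k^2\big)\le\frac{C\sigma\vartheta o_k}m.
\]
By~\eqref{eq:logdet}, these terms sum to at most $C\vartheta L$. By (P4), $\norm{\sum_kX_k}\ge1/2$ with probability at most $2N\ee^{-C_0L/C}\le T^{-2}$. This bounds the probability that all earlier rounds are regular and (a) fails at $t$.

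Next, condition on a history in which the earlier rounds are regular and (a) holds. Since $x\Tr A_tx-v\Tr S_tv=\norm{u+A_{uu}^{-1}A_{uv}v}^2_{A_{uu}}$, the function $\Psi_t(u,v)-v\Tr S_tv$ is jointly convex. Partial minimization preserves convexity, so $\psi_t(v)-v\Tr S_tv$ is convex. Thus $P_t$ is log-concave, and by (P2),
\begin{equation}\label{eq:subg}
X=(2\eta S_t)^{1/2}(v-\E_Pv)\quad\text{is subgaussian under }P_t.
\end{equation}
By (P1) and (P3), applied to the vector $(1,v)$, condition (b) fails with probability at most $T^{-2}$. The vector $(2K\eta S_t)^{1/2}(\bar v_t-\E_Pv)$ is also subgaussian, so (c) fails with probability at most $2^{m/2}\ee^{-K/2}\le T^{-2}$.

All rounds are therefore regular with probability at least $1-3/T$. Irregular rounds add at most $30$ to the regret.

We also note a crude bound, which ensures that all expectations below are finite. Suppose that $\Psi_t$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. Then so is $\psi_t$. Under $P_t$, the conditional density of one coordinate given the others is then at most $C\Lambda$, so its conditional variance is at least $1/(C\Lambda^2)$. Every unit vector has a coordinate of size at least $m^{-1/2}$, so the covariance of $P_t$ is at least $I/(Cm\Lambda^2)$. In a regular round, (b) gives the same bound for $\Sigma_t$. Each regular round thus multiplies $\Lambda$ by at most $(4NT)^C$, and we may take $\ln\Lambda\le CTL$ throughout the regular rounds.

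\emph{Step 3: The potential.}
Define
\[
W(\Phi)=-\frac1\eta\ln\Big(2^{-m}\int_{[-1,1]^m}\exp\big(-\eta\min_u\Phi(u,v)\big)\,dv\Big).
\]
Fix a regular round. Since $\min_u\Phi_{t-1}(u,v)\le\psi_t(v)-r_t(x_t(v))$, Jensen's inequality gives
\begin{equation}\label{eq:reg}
W(\Psi_t)-W(\Phi_{t-1})\ge\frac1\eta\ln\E_P\ee^{\eta r_t}\ge\E_Pr_t.
\end{equation}
Lemma~\ref{lem:stab}, applied in $u$ for each $v$, gives $\min_u\Phi_t(u,v)\ge\psi_t(v)+Y(v)$, where
\[
Y(v)=\hat\ell_t(x_t(v))-\Delta(v),\qquad\Delta(v)=\tfrac14\norm{\nabla_u\hat\ell_t(x_t(v))}^2_{A_{uu}^{-1}}.
\]
Using $\ln y\le y-1$ and $\ee^{-y}\le1-y+y^2\ee^{|y|}$, we get
\begin{equation}\label{eq:step}
W(\Phi_t)-W(\Psi_t)\ge-\frac1\eta\ln\E_P\ee^{-\eta Y}\ge\E_P\hat\ell_t-\mathcal E,\qquad\mathcal E=\E_P\big[\Delta+\eta Y^2\ee^{\eta|Y|}\big].
\end{equation}

\emph{Step 4: The error term.}
Write $\xi=(\xi_u,\xi_v)=x_t(v)-\bar x_t$, $\chi=c_t\Tr\xi$ and $\tilde\chi=\tilde c_t\Tr\xi$. Then
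\begin{equation}\label{eq:chi}
|\chi|,|\tilde\chi|\le2,\qquad|\tilde\chi|\le|\chi|+4\sigma,\qquad|a_t\Tr\xi_u|\le|\chi|+2\sigma.
\end{equation}
We claim that in a regular round,
\begin{equation}\label{eq:claim}
\E_t\mathcal E\le\tfrac18\E_P\chi^2+C\epsilon_t,\qquad\epsilon_t=\eta\sigma^2m+\eta q+o_t\Big(1+\frac{\sigma\vartheta}\eta+\frac{\sigma^2m}q\Big).
\end{equation}

Consider first a tracking round. Here $|\bar s_t-y|\le2$ and $|y^2-2\bar s_ty|\le5\sigma$. The gradient $\nabla_u\hat\ell_t$ is $a_t$ times a scalar of size at most $12$, so $\Delta\le36o_t$. Let $\Gamma(v)=g_{t,v}\Tr\xi_v$, where $g_{t,v}$ is the unmetered block of $g_t$. By~\eqref{eq:chi},
\[
|Y|\le Y_1+|\Gamma|,\qquad Y_1=C(|\chi|+\sigma+o_t)\le C.
\]
Hence $Y^2\ee^{\eta|Y|}\le CY_1^2+4\Gamma^2\ee^{2\eta|\Gamma|}$. By (b),
\[
\E_P\Gamma^2\le2g_{t,v}\Tr\Sigma_tg_{t,v}\le C\sigma^2\norm{d^j}^2_{\Sigma_t^{-1}}.
\]
The quantity $\norm{d^j}^2_{\Sigma_t^{-1}}$ is at most $K$, and its mean over $j$ is $m$. Because $mL\le\sqrt T$, we have $\eta^2\E_P\Gamma^2\le C\eta^2\sigma^2K\le C/C_0$. Expanding the exponential and applying (P1) then gives $\E_P[\Gamma^2\ee^{2\eta|\Gamma|}]\le C\E_P\Gamma^2$. The contribution of tracking rounds to $\E_t\mathcal E$ is therefore at most
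\begin{equation}\label{eq:track}
C\big(o_t+\eta\E_P\chi^2+\eta\sigma^2m\big).
\end{equation}

Now consider a probe round. Define
\[
\nu=(\eta S_t)^{1/2}\xi_v,\qquad G=\frac{(z\Tr\nu)^2+\norm{\nu}^2}m,\qquad\gamma=\frac{m\zeta^2}q.
\]
By (c) and~\eqref{eq:subg}, every unit vector $e$ satisfies $(e\Tr\nu)^2\le(e\Tr X)^2+2$, so $\E_P\ee^{(e\Tr\nu)^2/4}\le\sqrt{2\ee}<3$. As $G/2$ is a convex combination of such squares, $\E_P\ee^{G/8}\le3$ for every $z$. By~\eqref{eq:sphere} and~\eqref{eq:w},
\begin{equation}\label{eq:gamma}
\gamma\le\sigma\vartheta,\qquad\E\gamma\le2mo_t/q,\qquad q\E\gamma^2\le6\sigma\vartheta o_t.
\end{equation}
The estimated loss and its gradient at $x_t(v)$ are
\[
\hat\ell_t=\tilde\chi^2+\frac{2\tilde\chi\zeta z\Tr\nu}{q\sqrt\eta}+\frac{\zeta^2\nu\Tr Z\nu}{q\eta},\qquad\nabla_u\hat\ell_t=2\Big(\tilde\chi+\frac{\zeta z\Tr\nu}{q\sqrt\eta}\Big)a_t.
\]
Since $(\zeta z\Tr\nu)^2\le q\gamma G$ and $|\nu\Tr Z\nu|\le mG$,
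\[
\Delta\le8o_t+\frac{2o_t\gamma G}{q\eta},\qquad\eta|Y|\le12\eta+2|\tilde\chi|\sqrt{\frac{\eta\gamma G}q}+\gamma G+\frac{2o_t\gamma G}q.
\]
The parameters satisfy $\eta\sigma\le q$ and $\sigma\le q\lambda$. Hence $\eta\gamma/q$, $\gamma$ and $o_t\gamma/q$ are all at most $\vartheta$, and $\eta|Y|\le2+7\vartheta G\le2+G/32$. Let $G'=(1+G^2)\ee^{G/32}$, so that $G'\ge1$ and $\E_PG'^3\le C$. We obtain
\[
q\big(\Delta+\eta Y^2\ee^{\eta|Y|}\big)\le C\Big(o_t+\eta q+\frac{q\gamma^2}\eta+\frac{o_t\gamma}\eta+\tilde\chi^2\gamma\Big)G'.
\]
For the last term, use $\tilde\chi^2\le2\chi^2+32\sigma^2$. Separating the cases $\gamma G'\le\vartheta$ and $\gamma G'>\vartheta$ gives
\[
\chi^2\gamma G'\le\vartheta\chi^2+4(\gamma G')^3/\vartheta^2\le\vartheta\chi^2+4\sigma^2\gamma G'^3.
\]
Take the expectation over $v$, and then over $z$ using~\eqref{eq:gamma}. The contribution of probe rounds to $\E_t\mathcal E$ is at most
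\begin{equation}\label{eq:probe}
C\Big(o_t+\eta q+\frac{\sigma\vartheta o_t}\eta+\frac{\sigma^2mo_t}q+\vartheta\E_P\chi^2\Big).
\end{equation}
For large $C_0$, we have $C(\eta+\vartheta)\le1/8$. Adding~\eqref{eq:track} and~\eqref{eq:probe} proves~\eqref{eq:claim}.

\emph{Step 5: Summation.}
Let $\tau$ be the number of regular rounds, and fix $x^\ast=(u^\ast,v^\ast)\in\KK$. The cube $\mathcal B=(1-\frac1T)v^\ast+\frac1T[-1,1]^m$ fills a fraction $T^{-m}$ of $[-1,1]^m$. By Jensen's inequality, $W(\Phi_\tau)$ is at most $mL/\eta$ plus the average of $\Phi_\tau(u^\ast,v)$ over $v\in\mathcal B$. On this cube, $F_t(u^\ast,v)\le F_t(x^\ast)+10/T$. By~\eqref{eq:unbiased},
\[
\E W(\Phi_\tau)\le2\lambda+\frac{mL}\eta+10+\E\sum_t\one_t\big(F_t(x^\ast)-\ell_t(\bar x_t)\big).
\]
On the other hand, $W(\Phi_0)\ge0$. By~\eqref{eq:unbiased}, \eqref{eq:reg}, \eqref{eq:step} and~\eqref{eq:claim}, a regular round increases $W$ in expectation by at least $\E_PF_t-\ell_t(\bar x_t)-\frac18\E_P\chi^2-C\epsilon_t$. Therefore
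\begin{equation}\label{eq:sum}
\E\sum_t\one_t\big(\E_PF_t-\tfrac18\E_P\chi^2-F_t(x^\ast)\big)\le2\lambda+\frac{mL}\eta+10+C\sum_t\epsilon_t.
\end{equation}

It remains to compare the left side with the loss of the dispatched signal. We have $\E_Q\ell_t=\ell_t(\bar x_t)+\E_Q\chi^2$. In a tracking round, $\ell_t(\mu_t)$ has mean $\ell_t(\bar x_t)+\frac58\E_Q\chi^2$, and by convexity $r_t(\mu_t)$ has mean at most $\E_Qr_t$. In a probe round, $F_t(\mu_t)\le F_t(\bar x_t)+10\sigma$. Thus
\[
\E_tF_t(\mu_t)\le\E_QF_t-\tfrac38\E_Q\chi^2+10q\sigma.
\]
Let $\mathcal D_t=\E_QF_t-\E_PF_t-\frac38\E_Q\chi^2+\frac18\E_P\chi^2$, so that $|\mathcal D_t|\le12$. Its mean over the draw of $v^1,\dots,v^K$ is
\[
\Big(-\frac38\Big(1-\frac1K\Big)+\frac18\Big(1+\frac1K\Big)\Big)\mathrm{Var}_{P_t}\big(c_t\Tr x_t(v)\big)\le0.
\]
Conditions (b) and (c) exclude draws of probability at most $2T^{-2}$, so $\E[\one_t\mathcal D_t]\le24T^{-2}$. Combining this with~\eqref{eq:sum} and the cost of the irregular rounds gives
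\[
R_T\le2\lambda+\frac{mL}\eta+10q\sigma T+C\sum_t\epsilon_t+C.
\]
By~\eqref{eq:params} and~\eqref{eq:logdet}, $\sum_t\epsilon_t\le3\sigma m\sqrt T+3NL+2mL\vartheta/\eta$. Every term is $O(L(N+\sigma m\sqrt T))$. \QED

\emph{Computation.} By Step 2, we may halt if the bound $\ln\Lambda\le CTL$ is ever violated, without affecting the analysis. Under this bound, the log-concave sampler of~\cite{lovasz} produces each $v^j$ within total variation distance $1/(KT^2)$ of $P_t$, with a number of evaluations of $\psi_t$ that is polynomial in $N$ and $T$. The approximate and exact runs can be coupled to agree with probability at least $1-1/T$, so their regrets differ by at most $20$.

\subsection{Proofs of Theorems~\ref{thm:pgd} and~\ref{thm:ins}}\label{app:ftrl}
Both proofs use the following lemma.

\begin{lemma}\label{lem:ftrl}
Suppose that $\bar x_t=\argmin_\KK\Psi_t$, $\E_tg_t=\nabla\ell_t(\bar x_t)$, $H_t\succeq0$ and $\E_tH_t\preceq c_tc_t\Tr$ for all $t$. Then for every $x\in\KK$,
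\[
\E\sum_t\big(F_t(\bar x_t)-F_t(x)\big)\le2\lambda+\frac14\E\sum_t\norm{g_t}^2_{A_t^{-1}}.
\]
\end{lemma}
\begin{IEEEproof}
We have $\min\Psi_t\ge\min\Phi_{t-1}+r_t(\bar x_t)$. By Lemma~\ref{lem:stab}, $\min\Phi_t\ge\min\Psi_t-\frac14\norm{g_t}^2_{A_t^{-1}}$. Hence $\Phi_T(x)\ge\sum_t\big(r_t(\bar x_t)-\frac14\norm{g_t}^2_{A_t^{-1}}\big)$. Take expectations, and use $\Phi_0(x)\le2\lambda$ and $\E_t\hat\ell_t(x)\le\ell_t(x)-\ell_t(\bar x_t)$.
\end{IEEEproof}

\emph{Theorem~\ref{thm:pgd}.}
In a probe round, $\E[yz]=b_t$ and $\sqrt m\,\E[y^2z]=2(b_t\Tr\bar v_t)b_t$, so $g_t$ is unbiased. Both $\norm{b_t}^2$ and $(b_t\Tr\bar v_t)^2/m$ are at most $\sigma^2/m$. Thus $\E y^2\le2\sigma^2/m$ and $\E y^4\le10\sigma^4/m^2$. Since $\norm{(0,z)}^2_{D^{-1}}=m^2$, we get $\E_t\norm{g_t}^2_{D^{-1}}\le C(1+m\sigma^2/q)$. A probe costs at most $10\sigma$ more than $\bar x_t$. Lemma~\ref{lem:ftrl} with $A_t=\lambda D$ gives
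\[
R_T\le2\lambda+\frac{CT}\lambda\Big(1+\frac{m\sigma^2}q\Big)+10q\sigma T.
\]
With the stated parameters, each term is at most $C\lambda$. \QED

\emph{Theorem~\ref{thm:ins}.}
The imputation $\tilde c_t$ does not depend on $I_t$, so Lemma~\ref{lem:ftrl} applies. In this proof, let $o_t=\norm{c_t}^2_{A_t^{-1}}$ and $\alpha_t=\norm{a_t}^2_{A_{uu}^{-1}}$. The tracking error is at most $2$ in absolute value, so $\E_t\norm{g_t}^2_{A_t^{-1}}\le16(o_t+w_t/p)$. Therefore
\begin{equation}\label{eq:insmain}
R_T\le2\lambda+4\E\sum_to_t+\frac4p\E\sum_tw_t.
\end{equation}
The bounds $o_t\le1/\lambda$ and $w_t\le8\sigma^2/\lambda$ give~\eqref{eq:ins1}.

Now let $\lambda\ge1/p$. Then $o_t/p\le1$ and $A_{T+1}\preceq(1+T)A_1$, which implies $S_{T+1}\preceq(1+T)S_1$. By the matrix determinant lemma, the identity $\det A_t=\det A_{uu}\det S_t$, and Lemma~\ref{lem:impute},
\begin{align*}
\ln\frac{\det A_{t+1}}{\det A_t}&=I_t\ln(1+o_t/p)\ge\frac{I_to_t}{2p},\\
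\ln\frac{\det S_{t+1}}{\det S_t}&=I_t\ln\frac{1+o_t/p}{1+\alpha_t/p}\ge\frac{I_t(o_t-\alpha_t)}{2p}\ge\frac{I_tw_t}{2p}.
\end{align*}
Summing and taking expectations gives $\E\sum_to_t\le2NL$ and $\E\sum_tw_t\le2mL$. Together with~\eqref{eq:insmain} and $w_t\le8\sigma^2/\lambda$, this proves~\eqref{eq:ins2}. \QED

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Symbols introduced in this appendix are local to it.

\emph{Step 1: The instance.}
Let $d=\lfloor m/2\rfloor\ge m/3$ and $\kappa=1/40000$. Set
\[
\beta=\frac{\kappa\Upsilon_1}{mT},\qquad\tau=\min\Big\{\frac1{4N},\sqrt{\frac\beta{80}}\Big\},\qquad\delta=\frac\beta\tau.
\]
The five terms of~\eqref{eq:rate} give, in order,
\[
N\beta\le\kappa,\quad N^2\beta^3T\le\kappa^3\sigma,\quad\beta^2T\le\kappa^2\sigma^2,\quad N^2\beta^2pT\le\kappa^2,\quad\beta pT\le\kappa.
\]
Since $\delta^2=\max\{16N^2\beta^2,80\beta\}$, it follows that
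\begin{equation}\label{eq:small}
\delta\le1,\qquad pT\delta^2\le80\kappa,\qquad\beta\delta^2T/\sigma\le80\kappa,\qquad\beta^2T/\sigma^2\le\kappa.
\end{equation}

Draw $\theta$ uniformly from $[-1,1]^d$. Independently, draw uniform signs $\varepsilon_t$, and variables $U_{t,0},\dots,U_{t,d}$ with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density is continuously differentiable on $\Re$. It has mean zero, variance $\nu<1/2$, and Fisher information $\pi^2$ for location.

The metered loads have zero response. Among the unmetered loads, $d$ are \emph{informative} and $m-d$ are \emph{masking}. Let $V^\ast=(m-d)/N\in[\sigma/2,\sigma]$, and set
\begin{align*}
s_t&=(V^\ast+\varepsilon_t)/2,\\
b_t(i)&=\tau(2+\delta\theta_i\varepsilon_t+U_{t,i})&&\text{for informative loads }i=1,\dots,d,\\
b_t(j)&=(2+\varepsilon_t+U_{t,0})/(4N)&&\text{for masking loads }j.
\end{align*}
All responses lie in $[0,1/N]$, and $|s_t|\le1$.

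\emph{Step 2: The regret of one round.}
For a signal $\mu$, let $x\in[-1,1]^d$ be its informative part, and let $V\in[-V^\ast,V^\ast]$ be the sum of its masking coordinates divided by $N$. Given $\theta$, its expected loss is
\begin{equation}\label{eq:meanloss}
f_\theta(\mu)=\Big(\frac{V^\ast-V}2-2\tau\sum_ix_i\Big)^2+\Big(\frac12-\frac V4-\beta\theta\Tr x\Big)^2+\nu\Big(\frac{V^2}{16}+\tau^2\norm{x}^2\Big).
\end{equation}
Let $\mu^\ast$ have $V=V^\ast$ and $x_i=\operatorname{sign}\theta_i$. The expression in the second bracket is minimized at $\mu^\ast$. Its value there is at least $1/4$, because $\beta\le1/(4N)$. Its square at $\mu$ therefore exceeds its square at $\mu^\ast$ by at least $\frac18(V^\ast-V)+\frac\beta2(\norm{\theta}_1-\theta\Tr x)$. Also, $\nu((V^\ast)^2-V^2)\le V^\ast-V$. Hence
\[
f_\theta(\mu)-f_\theta(\mu^\ast)\ge\frac{V^\ast-V}{16}+\frac\beta2\big(\norm{\theta}_1-\theta\Tr x\big)-4\tau^2\Big(\sum_i\operatorname{sign}\theta_i\Big)^2-\tau^2d.
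\]
The two subtracted terms have total mean $5\tau^2d\le\beta d/16$.

Let $x_t$ and $V_t$ correspond to $\mu_t$. Call round $t$ \emph{quiet} if $V_t<V^\ast/2$, and let $n_0$ be the expected number of quiet rounds. The regret against $\mu^\ast$, averaged over all the randomness, satisfies
\begin{equation}\label{eq:bayes}
\bar R\ge\frac{\sigma n_0}{64}+\frac\beta2\sum_t\E\big[\norm{\theta}_1-\theta\Tr x_t\big]-\frac{\beta dT}{16}.
\end{equation}
The middle term is nonnegative. If $n_0\ge8\beta dT/\sigma$, then $\bar R\ge\beta dT/16$. We now show the same bound when $n_0<8\beta dT/\sigma$.

\emph{Step 3: The information collected.}
Condition on the internal randomness of the algorithm and on all $I_t$ and $\varepsilon_t$. These are independent of $\theta$. A full feedback round reveals $U_{t,0}$ and the $d$ values $\delta\theta_i\varepsilon_t+U_{t,i}$. The trace of its Fisher information matrix for $\theta$ is $\pi^2\delta^2d$.

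Any other round reveals, up to a known shift,
\[
\varepsilon_t\beta\theta\Tr x_t+\frac{V_t}4U_{t,0}+\tau\sum_ix_{t,i}U_{t,i}.
\]
If $V_t=0$ and $x_t=0$, this carries no information, and we replace it by $U_{t,0}$. Otherwise we use Stam's inequality~\cite{stam,blachman}: the Fisher information $\mathcal J$ for location satisfies $1/\mathcal J(X+X')\ge1/\mathcal J(X)+1/\mathcal J(X')$ for independent $X$ and $X'$. It shows that the trace of the conditional Fisher information of the round is at most
\[
\frac{\pi^2\beta^2\norm{x_t}^2}{V_t^2/16+\tau^2\norm{x_t}^2}.
\]
This is always at most $\pi^2\delta^2$. If the round is not quiet, then $V_t\ge\sigma/4$, and it is at most $256\pi^2\beta^2d/\sigma^2$.

Let $\varrho_\theta$ be the joint density of all observations, and let $\mathcal I_i=\E(\partial_{\theta_i}\ln\varrho_\theta)^2$, with the expectation over all the randomness. The scores of successive rounds are martingale differences, so their second moments add. By~\eqref{eq:small},
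\[
\sum_i\mathcal I_i\le\pi^2\Big(pT\delta^2d+n_0\delta^2+\frac{256\beta^2dT}{\sigma^2}\Big)\le976\pi^2\kappa d\le\frac d4.
\]

\emph{Step 4: Conclusion.}
For fixed observations, $\varrho_\theta$ is nonnegative and continuously differentiable in $\theta\in\Re^d$. In particular, its derivative vanishes wherever it does. Integration by parts gives
\[
\int_{-1}^1\theta_i\varrho_\theta\,d\theta_i=\int_{-1}^1\frac{1-\theta_i^2}2\,\partial_{\theta_i}\varrho_\theta\,d\theta_i.
\]
The decision $x_{t,i}\in[-1,1]$ is a function of the observations and of the variables on which we conditioned. Multiplying by it and integrating over everything else yields
\[
\E[\theta_ix_{t,i}]\le\tfrac12\E|\partial_{\theta_i}\ln\varrho_\theta|\le\tfrac12\sqrt{\mathcal I_i}.
\]
By the Cauchy--Schwarz inequality, $\E[\theta\Tr x_t]\le d/4$, whereas $\E\norm{\theta}_1=d/2$. So~\eqref{eq:bayes} again gives $\bar R\ge\beta dT/16$.

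In both cases $\bar R\ge\kappa\Upsilon_1/48$. The random sequence is independent of the algorithm's randomness and of the $I_t$, so some realization of it has $R_T\ge\bar R$.

For the last statement of the theorem, fix $\varepsilon_t=1$ and $s_t=1/2$, and remove the offset $2$ from both types of response. This deletes the first square in~\eqref{eq:meanloss}, and the rest of the proof is unchanged. \QED

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Lower bound.} For $m\ge2$, Theorem~\ref{thm:lower} gives $R_T^\ast\ge\Upsilon_1/C$. Full feedback is at least as informative as any other type, and for $m=N$ and $p=1$ the right side of~\eqref{eq:rate} equals $\Upsilon_0$. Hence Theorem~\ref{thm:lower} also gives $R_T^\ast\ge\Upsilon_0/C$ for all $m$ and $p$.

\emph{Upper bound.} Under full feedback, Theorem~\ref{thm:ins} with $p=1$ and $\lambda\in\{1,\sqrt T\}$ gives regret at most $CL\Upsilon_0$, for any split of the loads. This covers $m=0$. If $m=1$, the aggregate measurement reveals $b_t$ whenever $v_t\ne0$. Replacing $v_t=0$ by $1/T$ simulates full feedback at a total cost of at most $5$.

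Let $m\ge2$, and denote the five terms of~\eqref{eq:rate} by $h_1,\dots,h_5$. We distinguish cases according to which is smallest.
\begin{enumerate}
\item Run the full feedback algorithm on the observed responses $(a_t,0)$. This changes each loss function by at most $4\sigma$, so $R_T\le CL\Upsilon_0+8h_1$. This bound holds for all parameters, and settles the case in which $h_1$ is smallest.
\item If $h_2$ is smallest, then $m\le T\le m^4$. Theorem~\ref{thm:pgd} gives $R_T\le C(\sqrt T+h_2)$. If $T\le N^2$, then $\sqrt T=\Upsilon_0$. Otherwise, $h_2=m^{4/3}T^{2/3}/N\ge T/N\ge\sqrt T$.
\item If $h_3$ is smallest, then $T\ge m^4$. If $T\le N^2$, then $h_2\le T/N\le\sqrt T$, and Theorem~\ref{thm:pgd} gives $R_T\le C\Upsilon_0$. If $T>N^2$ and $2mL\le\sqrt T$, use Theorem~\ref{thm:pew}. If $2mL>\sqrt T$, then $h_1\le2Lh_3$, and the bound of case 1 suffices.
\item Suppose that $h_4$ is smallest. If $T\le N^2$, use~\eqref{eq:ins1} with $\lambda=\sqrt T+h_4$. Otherwise, $h_4\le h_3$ gives $p^{-1/2}\le m\le\sigma\sqrt T$, so $h_4\ge1/p$. Use~\eqref{eq:ins2} with $\lambda=h_4$.
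\item If $h_5$ is smallest, then $h_5\le h_4$ gives $T\ge pT\ge N^2$, so $\Upsilon_0=N$. Use~\eqref{eq:ins2} with $\lambda=1/p$.
\end{enumerate}
In every case, $R_T\le CL(\Upsilon_0+\Upsilon_1)$. \QED

\begin{thebibliography}{99}
\bibitem{callaway} D.~S. Callaway and I.~A. Hiskens, ``Achieving controllability of electric loads,'' \emph{Proc. IEEE}, vol.~99, no.~1, 2011.
\bibitem{source} A.~Lesage-Landry and J.~A. Taylor, ``Setpoint tracking with partially observed loads,'' arXiv:1709.04077, 2017.
\bibitem{kim} S.-J. Kim and G.~B. Giannakis, ``An online convex optimization approach to real-time energy pricing for demand response,'' \emph{IEEE Trans. Smart Grid}, vol.~8, no.~6, 2017.
\bibitem{flaxman} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
\bibitem{li} Y.~Li, Q.~Hu, and N.~Li, ``A reliability-aware multi-armed bandit approach to learn and select users in demand response,'' \emph{Automatica}, vol.~119, 2020.
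\bibitem{vovk} V.~Vovk, ``Competitive on-line statistics,'' \emph{Int. Stat. Rev.}, vol.~69, no.~2, 2001.
\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, 2007.
\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``The price of bandit information for online optimization,'' in \emph{Proc. NIPS}, 2007.
\bibitem{bck} S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade, ``Towards minimax policies for online linear optimization with bandit feedback,'' in \emph{Proc. COLT}, 2012.
\bibitem{shamir} O.~Shamir, ``On the complexity of bandit and derivative-free stochastic convex optimization,'' in \emph{Proc. COLT}, 2013.
\bibitem{suggala21} A.~S. Suggala, P.~Ravikumar, and P.~Netrapalli, ``Efficient bandit convex optimization: Beyond linear losses,'' in \emph{Proc. COLT}, 2021.
\bibitem{suggala24} A.~Suggala, Y.~J. Sun, P.~Netrapalli, and E.~Hazan, ``Second order methods for bandit optimization and control,'' in \emph{Proc. COLT}, 2024, arXiv:2402.08929.
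\bibitem{lattimore} T.~Lattimore, \emph{Bandit Convex Optimisation}, arXiv:2402.06535, draft of December 2024.
\bibitem{bakhtiari} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff, ``Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret,'' arXiv:2611.33531, 2026.
\bibitem{rajaraman} N.~Rajaraman and Y.~Han, ``The price of hidden curvature: Improved lower bounds for bandit convex optimization,'' arXiv:2607.18652, 2026.
\bibitem{label} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
\bibitem{koren} E.~Hazan and T.~Koren, ``Linear regression with limited observation,'' in \emph{Proc. ICML}, 2012.
\bibitem{karnin} E.~Hazan and Z.~Karnin, ``Volumetric spanners: An efficient exploration basis for learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{ito} S.~Ito, S.~Hirahara, T.~Soma, and Y.~Yoshida, ``Tight first- and second-order regret bounds for adversarial linear bandits,'' in \emph{Proc. NeurIPS}, 2020.
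\bibitem{dudik} M.~Dud\'{\i}k, J.~Langford, and L.~Li, ``Doubly robust policy evaluation and learning,'' in \emph{Proc. ICML}, 2011.
\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{borell} C.~Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol.~12, 1974.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.
\bibitem{tropp} J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.
\bibitem{lovasz} L.~Lov\'asz and S.~Vempala, ``Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization,'' in \emph{Proc. FOCS}, 2006.
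\bibitem{stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, 1959.
\bibitem{blachman} N.~M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, 1965.
\end{thebibliography}

\end{document}
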